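# Minimax Lower Bounds for Mean–Variance Debiasing in Pseudo-Marginal MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bessel correction of Lu, Lee and Nicholls estimates a Gibbs weight from the mean and sample variance of $K$ block estimates of a loss. With $M$ loss evaluations and learning rate $\beta$, its posterior error is $O(\beta^3/M^2)$. We prove a matching worst-case lower bound for every function of these two statistics whose relative mean is positive and whose relative absolute mean is bounded. Here $K$ is fixed, and the noise is a bounded variable plus a Gaussian whose variance is unknown within a sufficiently wide interval. On every such noise class that includes pure Gaussian noise, the Bessel weight is minimax up to a factor tending to one as $M\to\infty$ and $\beta^3/M^2\to0$. When the bounded part is arbitrary in $[-1,1]$, the minimax total-variation error is asymptotic to $\beta^3/(24M^2)$, and consistency requires $M/\beta^{3/2}\to\infty$.

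We also determine which cumulants the correction cancels. For $K\ne2,4$ it cancels only the variance. Among noise laws with an exponential moment, it is then unbiased at all small learning rates only for the Gaussian. For $K=2$ there are non-Gaussian laws for which it is exactly unbiased.

## 1 Introduction

Pseudo-marginal MCMC (Andrieu and Roberts, 2009) replaces an intractable posterior weight by a random one, and targets the distribution defined by the mean of that weight. Negative weights can be handled by sign reweighting (Lyne et al., 2015). In generalised Bayesian inference (Bissiri et al., 2016) the intended distribution is
$$\pi(d\theta)\propto e^{-\beta\ell(\theta)}\,\pi_0(d\theta),$$
where the learning rate $\beta$ is typically proportional to the sample size $n$. If the loss $\ell$ is estimated by simulation, exponentiation introduces a bias that changes the target.

Lu, Lee and Nicholls (2026), hereafter LLN, divide $M$ loss evaluations into $K$ blocks. They multiply the naive weight by a Bessel function of the sample variance of the blocks, and the result is unbiased for Gaussian blocks. For other Monte Carlo blocks they bound the posterior error by $O(\beta^3/M^2)$, so a budget $M\gg n^{3/2}$ suffices.

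Two questions remain. The first is whether another function of the same statistics does better. Completeness of the Gaussian family does not answer this. A competitor may accept a small Gaussian bias in exchange for a smaller bias elsewhere, and it may be large and highly oscillatory. The second question is whether exactness really requires Gaussian blocks.

Our main result answers the first question. Theorem 3 shows that the Bessel weight is asymptotically minimax, constant included. It holds for fixed $K$ and for bounded noise with an added Gaussian component whose variance ranges over a wide enough interval. Competitors must satisfy a qualitative integrability condition, but their variance is unrestricted. Both the rate and the $n^{3/2}$ budget of LLN are therefore optimal within this family of corrections.

The second question turns out to be arithmetic. The coefficient of the $j$th cumulant in the bias is a Gegenbauer polynomial evaluated at $K^{-1/2}$. Theorem 1 finds every pair $(j,K)$ for which it vanishes. This yields the laws with an exponential moment for which the correction is exact, for every $K\ne4$, and a partial answer for $K=4$ (Theorem 2).

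Section 2 defines the weights and their risk. Section 3 treats exactness. Section 4 gives the lower bounds, their consequences for quasi-Monte Carlo blocks, and related work. Section 5 gives examples for the two exceptional block counts, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Block Estimates and Mean–Variance Weights

Let one loss evaluation have law $P$ and mean $\ell(P)$. The block estimates $\hat\ell_1,\dots,\hat\ell_K$, with $K\ge2$, are independent averages of $B$ independent evaluations. The budget is $M=KB$. Write $\bar\ell$ and $S^2$ for the sample mean and sample variance of the blocks. A general block rule, such as randomised quasi-Monte Carlo (RQMC), is covered by taking $B=1$ and letting $P$ be the law of a whole block.

A *mean–variance weight* is a real Borel function $T(\bar\ell,S^2)$. Its multiplicative bias is
$$w_T(P)=e^{\beta\ell(P)}\,\mathbb E_P T .$$
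We call $T$ *admissible* for a class $\mathcal P$ if $w_T>0$ on $\mathcal P$ and $\sup_{\mathcal P}w_{|T|}<\infty$. These conditions make the sign-corrected target and the absolute-weight chain well defined. The weight may depend on $\beta$, $K$, $B$ and $\mathcal P$, and no bound on the size of $\sup w_{|T|}$ is imposed.

A *model* consists of a prior and a measurable assignment $\theta\mapsto P_\theta\in\mathcal P$ for which $\pi$ is proper. Sign reweighting targets $\pi_T(d\theta)\propto w_T(P_\theta)\,\pi(d\theta)$. Define
$$\mathcal R(T)=\sup_{\text{models}}\|\pi_T-\pi\|_{\rm TV},\qquad \mathcal R^*=\inf_{T\text{ admissible}}\mathcal R(T).$$
The following formula is a form of the known comparison between total variation and Hilbert's metric (Cohen and Fausti, 2023).

**Lemma 1 (Risk and oscillation).** *If $T$ is admissible, then $\mathcal R(T)=\tanh\{\Omega(T)/4\}$, where $\Omega(T)=\sup_{\mathcal P}\log w_T-\inf_{\mathcal P}\log w_T$.*

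*Proof.* Suppose $w_T$ lies in $[a,b]$ and has posterior mean $\mu$. The distance equals $\mathbb E_\pi|w_T-\mu|/(2\mu)$. By convexity this is at most $(b-\mu)(\mu-a)/\{\mu(b-a)\}$, with equality if $w_T$ takes only the values $a$ and $b$. The maximum over $\mu$ is $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Two-point models approach it when $a$ and $b$ are the infimum and supremum of $w_T$. ∎

## 3 The Cumulants Cancelled by the Bessel Correction

### 3.1 Spherical representation

The weight of LLN is
$$\widehat Z=e^{-\beta\bar\ell}\;{}_0F_1\!\left(\frac{K-1}2;\,-\frac{\beta^2(K-1)S^2}{4K}\right).$$
The series goes back to Finney (1941), and it appears in the penalty method of Ceperley and Dewing (1999).

Let $H=\{x\in\mathbb R^K:\sum_kx_k=0\}$, and let $U$ be uniform on the unit sphere of $H$. Put
$$c_k=\frac1K+\frac{iU_k}{\sqrt K},\qquad Q_j=\sum_kc_k^j .$$
Then $Q_1=1$ and $Q_2=0$. LLN observed that $\widehat Z=\mathbb E_U\exp(-\beta\sum_kc_k\hat\ell_k)$. In particular $|\widehat Z|\le e^{-\beta\bar\ell}$.

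If the centred error $X$ of one evaluation has moment generating function $\phi$, the bias of $\widehat Z$ is therefore
$$W_X=\mathbb E_U\prod_{k=1}^K\phi(-\beta c_k/B)^B. \tag{1}$$
Since $Q_2=0$, adding an independent centred Gaussian to $X$ does not change $W_X$.

By Laplace's integral for Gegenbauer polynomials, $\mathbb EQ_j=K^{1-j}a_j(K)$, where
$$a_j(K)=\mathbb E(1+i\sqrt K\,U_1)^j=K^{j/2}\,G_j(K^{-1/2}).$$
Here $G_j$ is the Gegenbauer polynomial of index $(K-2)/2$, normalised by $G_j(1)=1$. For example,
$$a_2=0,\qquad a_3=-2,\qquad a_4=-\frac{2(K+4)}{K+1},\qquad a_5=\frac{6(K-4)}{K+1}.$$

Write $\kappa_j$ for the $j$th cumulant. The case $j=3$ of the next lemma is due to LLN.

**Lemma 2 (Leading bias).** *Let $j\ge3$, and let $Y$ be centred with $|Y|\le1$ and $\kappa_i=0$ for $3\le i<j$. Put $\delta=\beta^j/M^{j-1}$. If $\delta$ is small enough, then*
$$W_Y=1+\frac{(-1)^ja_j(K)\,\kappa_j}{j!}\,\delta+O\{\delta(\delta+\beta/M)\}.$$
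*The constants depend only on $K$ and $j$, and $\beta/M\le\delta^{1/j}$.*

*Proof.* For $|z|\le1/2$ we have $|\phi(z)-1|\le e^{1/2}-1<1$, so $\log\phi$ is analytic and uniformly bounded there. Cauchy's estimates and $Q_2=0$ give
$$B\sum_k\log\phi(-\beta c_k/B)=\frac{\kappa_j(-\beta)^jQ_j}{j!\,B^{j-1}}+O(\delta\beta/M).$$
Exponentiate and average over $U$. ∎

Thus the correction cancels the $j$th cumulant to first order exactly when $a_j(K)=0$.

**Theorem 1 (Cancelled cumulants).** *Let $K\ge2$ and $j\ge3$. Then $a_j(K)=0$ if and only if either $K=2$ and $j\equiv2\pmod4$, or $K=4$ and $j\equiv2\pmod3$.*

*Proof.* See Appendix B. We extract the factor $(j-2)(j+K)$ from a hypergeometric series for $a_j$. For a suitable prime $p$ dividing $K-1$, what remains is a $p$-adic unit. The cases $K=3$ and $K=5$ need separate arguments. ∎

### 3.2 When the correction is exact

**Theorem 2 (Exactness).** *Let $X$ and $X'$ be centred, with moment generating functions finite near zero. Point masses count as Gaussian.*

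*(a) Let $K\notin\{2,4\}$ and fix $B$. Then $W_X=W_{X'}$ for all small $\beta>0$ if and only if one of the two laws is the convolution of the other with a centred Gaussian. In particular, $\widehat Z$ is unbiased for all small $\beta$ if and only if $X$ is Gaussian.*

*(b) Let $K=2$ and fix $B$. Then $\widehat Z$ is unbiased for all small $\beta$ if and only if $\phi(z)\phi(iz)=1$ near zero. This equation has non-Gaussian solutions.*

*(c) Let $K=4$. If $\widehat Z$ is unbiased for all small $\beta$ at two different block sizes, then $X$ is Gaussian.*

*Proof.* (a) Suppose $j\ge3$ is the first order above two at which the cumulants differ. By (1),
$$W_X-W_{X'}=\frac{(-1)^ja_j(K)(\kappa_j-\kappa_j')}{j!\,M^{j-1}}\,\beta^j+O(\beta^{j+1}).$$
The leading coefficient is nonzero by Theorem 1. If there is no such $j$, the cumulant generating functions differ by a multiple of $z^2$, which gives the convolution relation. The converse was noted after (1).

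(b) For $K=2$ the product in (1) does not depend on $U$, so
$$\log W_X=\sum_{j\ge3}\frac{a_j(2)\,\kappa_j\,(-\beta)^j}{j!\,M^{j-1}} .$$
This vanishes identically if and only if $\kappa_j=0$ for all $j\not\equiv2\pmod 4$. That condition is equivalent to $\log\phi(z)+\log\phi(iz)=0$. Section 5.1 gives a non-Gaussian solution.

(c) See Appendix C. ∎

A bias common to all parameter values cancels from the posterior. Part (a) therefore gives the full extent to which the Gaussian block model can be relaxed when $K\notin\{2,4\}$. On a finite parameter space, the posterior is exact at all small learning rates precisely when the errors are one common noise plus Gaussians of parameter-dependent variance.

## 4 Accuracy and Budget Lower Bounds

### 4.1 Optimality of the Bessel weight

Let $\mathcal Y$ be any set of centred laws on $[-1,1]$ that contains the point mass at zero. Let $\mathcal P(\mathcal Y,V)$ consist of the laws of
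$$\ell+Y+\sqrt t\,Z,\qquad \ell\in\mathbb R,\quad Y\in\mathcal Y,\quad \|Y\|_\infty^2\le t\le V,$$
where $Z$ is standard normal and independent of $Y$. The standardised cumulant generating functions of these laws are analytic and uniformly bounded on $|z|\le1/2$. The class therefore satisfies the regularity assumption of LLN.

**Theorem 3 (Minimax optimality).** *Fix $K\ge2$ and $j\ge3$. There are positive constants $V_0,\delta_0,C$, depending only on $K$ and $j$, with the following property. Suppose every law in $\mathcal Y$ has $\kappa_i=0$ for $3\le i<j$; this is no restriction when $j=3$. Let $V\ge V_0$, $B\ge1$ and $\delta=\beta^j/M^{j-1}\le\delta_0$. Then $\widehat Z$ is admissible for $\mathcal P(\mathcal Y,V)$, and*
$$\mathcal R^*\le\mathcal R(\widehat Z)\le\{1+C(B^{-1/2}+\delta)\}\,\mathcal R^*. \tag{2}$$
*Moreover, with $\Delta_j=\sup_{\mathcal Y}\kappa_j-\inf_{\mathcal Y}\kappa_j$,*
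$$\left|\mathcal R(\widehat Z)-\frac{|a_j(K)|\,\Delta_j}{4\,j!}\,\delta\right|\le C\delta(\delta+\beta/M). \tag{3}$$

*Proof.* Admissibility and (3) follow from Lemmas 1 and 2 and the bound $|\widehat Z|\le e^{-\beta\bar\ell}$. Inequality (2) is proved in Appendix A. We first average out the location. We then construct a compactly supported prior on the total variance. Under this prior, any noise $Y$ acts on every weight exactly as a signed mixture of Gaussian noises does. The signed mixture is close to the prior, and its total mass is $W_Y$. A weight that is nearly unbiased for Gaussians must therefore inherit the Bessel bias. ∎

Inequality (2) holds even when $\mathcal Y$ has a single nonzero member and the competing weight is designed for it. When $K=2$ it covers every admissible function of the two blocks, because symmetrising such a function makes it a mean–variance weight.

### 4.2 Budget needed for convergence

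**Corollary 1 (Rates and budgets).** *Fix $K\ge2$. In each part, let $V$ be at least the corresponding $V_0$ of Theorem 3.*

*(a) Let $\mathcal Y$ contain all centred laws on $[-1,1]$. For all $B\ge1$ and $\beta>0$,*
$$\mathcal R^*\asymp\min\{1,\beta^3/M^2\},$$
*with constants depending only on $K$. If $M\to\infty$ and $\beta^3/M^2\to0$, then*
$$\mathcal R^*\sim\mathcal R(\widehat Z)\sim\frac{\beta^3}{24M^2}.$$

*(b) Let $K\notin\{2,4\}$, and let $Y$ be any nondegenerate centred variable in $[-1,1]$. Let $j\ge3$ be the first order above two with $\kappa_j\ne0$, and take $\mathcal Y=\{\lambda Y:0\le\lambda\le1\}$. Then*
$$\mathcal R^*\asymp\min\{1,\beta^j/M^{j-1}\},$$
*with constants depending only on $K$ and $Y$.*

*Proof.* On $[-1,1]$ we have $(1-y)(y+\tfrac12)^2\ge0$, so $\mathbb EY^3\le1/4$. Equality holds for the centred law on $\{1,-\tfrac12\}$. By symmetry $\Delta_3=1/2$ in (a). In (b), $j$ exists because $Y$ is not Gaussian, and $a_j(K)\neq0$ by Theorem 1. Theorem 3 now gives all the claims when $\delta$ is below a small constant.

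For larger $\delta$ it suffices to show that $\mathcal R^*$ is nondecreasing in $\beta$. Both classes are closed under multiplication by $\lambda\in(0,1]$. If $T$ is admissible at rate $\beta$, then $T(\lambda\bar\ell,\lambda^2S^2)$ is admissible at rate $\lambda\beta$ and has no larger oscillation. Finally, $\mathcal R^*\le1$ because the uncorrected weight is admissible. ∎

When $\beta\asymp n$, consistency holds if and only if $M/n^{3/2}\to\infty$ in (a), and if and only if $M/n^{j/(j-1)}\to\infty$ in (b). The constant $1/24$ is the same for every fixed $K$.

Part (a) also applies to general block rules. Take $B=1$ and multiply the errors by $h$, so that the block variance is at most a constant times $h^2$. This replaces $\beta$ by $\beta h$, and the minimax risk has order $\min\{1,(\beta^2h^2)^{3/2}\}$. Hence no admissible mean–variance weight improves the exponent $3/2$ in the RQMC bound of LLN under their hypotheses on the block law. A particular point set may still do better.

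#### 4.2.1 Related work on debiasing and common zeros

Frazier et al. (2025) analyse the uncorrected weight. Quiroz et al. (2019) obtain an $O(M^{-2})$ error for data subsampling with a positive variance correction. These results, like those of LLN, concern specified estimators. To our knowledge, Theorem 3 is the first lower bound over mean–variance corrections.

Estimators that use more information can avoid the bound. Higher sample moments give higher-order bias reduction (Withers and Nadarajah, 2010). Poisson products are exactly unbiased at a random cost (Quiroz et al., 2021; Sanderski et al., 2026). The impossibility theorem of Jacob and Thiery (2015) concerns nonnegative, exactly unbiased estimators, whereas our weights may be signed and biased.

Theorem 1 says that $G_2$ shares no zero with another $G_j$ unless $K\in\{2,4\}$. For $K=3$ this is a case of Stieltjes' conjecture on Legendre polynomials, proved by Deng (2026). The case $K=5$ follows from Nguyen-Dang (2026, Corollary 6.2), which also covers derivatives of Legendre polynomials. We include short direct proofs of these two cases; the contribution of Theorem 1 is to cover every $K$. Our argument is in the spirit of Skolem's $p$-adic method. Kadets and Mangoubi (2026) use $2$-adic analyticity in the degree to study Legendre zeros.

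### 4.3 Consistency at bounded log-weight variance

The RQMC budget of LLN is chosen to keep $\beta^2\operatorname{Var}(\bar\ell)$ bounded. Their convergence theorem needs this quantity to vanish, and it assumes no central limit theorem. The next result shows what is needed if the quantity stays of order one and varies with $\theta$.

**Corollary 2 (Necessity of a central limit theorem).** *Fix $K\notin\{2,4\}$. Let $X_n$ have mean zero and variance one, with $\sup_n\mathbb Ee^{\eta|X_n|}<\infty$ for some $\eta>0$. Let $I\subset(0,K\eta)$ be a nondegenerate compact interval. Consider the class of block laws $\ell+hX_n$ with $\ell\in\mathbb R$ and $\beta_nh\in I$. Then $\widehat Z$ is eventually admissible with $\mathcal R(\widehat Z)\to0$ if and only if $X_n\Rightarrow N(0,1)$.*

*Proof.* Take a subsequence with weak limit $X$, which has mean zero and variance one. Regard (1), with $B=1$, as a function of $\gamma=\beta_nh$. The exponential moment bound gives $W_{X_n}\to W_X$ uniformly on a complex neighbourhood of $[0,\max I]$, and $W_X$ is analytic there.

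If every such $X$ is Gaussian, then $W_{X_n}\to1$ uniformly on $I$ and the risk vanishes. Conversely, vanishing risk makes $W_X$ constant on $I$, by Lemma 1. Then $W_X\equiv W_X(0)=1$, and $X$ is Gaussian by Theorem 2(a). ∎

## 5 Examples

### 5.1 Two blocks: exactness without Gaussian noise

Let $X$ be the sum of a uniform random sign and an independent variable with density $\frac12\operatorname{sech}(\pi x/2)$. Then
$$\phi(z)=\frac{\cosh z}{\cos z},\qquad |\operatorname{Re}z|<\pi/2 .$$
Take $K=2$ and put $x=\beta/M$. Since $|\cosh(x+ix)|=|\cos(x+ix)|$, formula (1) gives
$$W_X=|\phi(x+ix)|^{2B}=1\qquad\text{whenever }M>2\beta/\pi .$$
The target is thus exact with a budget linear in $\beta$, although the weight may be highly variable at that budget.

The identity $\phi(z)\phi(iz)=1$ is preserved by scaling and convolution, so its solutions form an infinite-dimensional family. They are the self-reciprocal solutions of van Dantzig's problem on characteristic functions. The example above is classical in that setting (Lukacs, 1968).

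### 5.2 Four blocks: an extra order of accuracy

Let $X$ take the values $-2,-1,0,1,3$ with probabilities $(4,15,20,20,1)/60$. Its first five moments are $0,1,0,3,2$, so $\kappa_3=\kappa_4=0$ and $\kappa_5=2$. Take $\mathcal Y=\{\lambda X/3:0\le\lambda\le1\}$ and fix $\beta$.

For each fixed $K\neq4$ we have $a_5(K)\ne0$. By Theorem 3, when $V$ is large enough, every admissible mean–variance weight has risk at least a constant times $M^{-4}$. For $K=4$, inequality (3) gives $\mathcal R(\widehat Z)=O(M^{-5})$. On this class, four blocks are asymptotically better than any other fixed number.

## 6 Discussion

On the classes studied here, a better function of the block mean and variance cannot improve the leading error of the Bessel correction. Further gains must come from other statistics of the blocks or from further assumptions.

The lower bounds keep $K$ fixed, leave the level of the loss unrestricted, and need a sufficiently wide range of variances. They are worst-case over models, so they do not exclude gains from posterior concentration. We have not settled whether, for $K=4$, a non-Gaussian law can make $\widehat Z$ unbiased for all small $\beta$ at a single block size.

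## Appendix A: Proof of Theorem 3

Constants $C$ and $C_1$ depend only on $K$ and $j$, and we take $\delta_0\le1$. Fix an admissible $T$ with $\Omega=\Omega(T)<\infty$. Rescale it so that $1\le w_T\le e^\Omega$.

Put $\gamma=\beta/\sqrt B$ and $\mu=\sqrt B\,\ell$. Then
$$x=\sqrt B(\hat\ell_1,\dots,\hat\ell_K)=\mu\mathbf 1+\varepsilon,\qquad \varepsilon=y+\sqrt t\,\mathbf Z .$$
Here $\mathbf Z$ is standard normal in $\mathbb R^K$, and each $y_k$ is $B^{-1/2}$ times a sum of $B$ copies of $Y$. We use only $t\in[1,V]$. We index the error law by $Y$ and the total variance $v=\sigma^2+t$, where $\sigma^2=\operatorname{Var}Y\le1$. A bar denotes the mean of the coordinates, and $\perp$ denotes projection onto $H$.

### A.1 Averaging out the location

This step is a version of the Hunt–Stein argument. Write $T=e^{-\gamma\bar x}\,\widetilde T(\bar x,x^\perp)$, where $\widetilde T$ is radial in its second argument. Define
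$$F_L(x^\perp)=\frac1{2L}\int_{-L}^L\widetilde T(a,x^\perp)\,da,\qquad w_L(Y,v)=\mathbb E\{e^{-\gamma\bar\varepsilon}F_L(\varepsilon^\perp)\}.$$

**Lemma A.1.** *For each $L$, the quantity $\mathbb E\{e^{-\gamma\bar\varepsilon}|F_L(\varepsilon^\perp)|\}$ is bounded in $(Y,v)$. As $L\to\infty$, uniformly in $(Y,v)$,*
$$1-o(1)\le w_L(Y,v)\le e^\Omega+o(1).$$

*Proof.* Given $y$, the variable $\bar\varepsilon$ is $N(\bar y,t/K)$ and independent of $\varepsilon^\perp$. Let $g(a)$ be its conditional density multiplied by $e^{-\gamma a}$. The bias at location $\mu$ is
$$w_T(\mu)=\mathbb E\int\widetilde T(a,\varepsilon^\perp)\,g(a-\mu)\,da .$$

The function $g$ is proportional to a normal density with bounded mean and variance in $[1/K,V/K]$. By Mills' ratio there is a constant $C'$, independent of $y$ and $t$, such that $\int_a^\infty g\le C'g(a)$ for $a\ge0$ and $\int_{-\infty}^ag\le C'g(a)$ for $a\le0$. Hence, for almost every $a$,
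$$\left|\int_{-L}^Lg(a-\mu)\,d\mu-\mathbf 1_{\{|a|\le L\}}\int g\right|\le C'\{g(a-L)+g(a+L)\}.$$
Multiply by $|\widetilde T(a,\varepsilon^\perp)|$, integrate over $a$ and take expectations. Since $w_{|T|}$ is bounded, this proves the first claim. It also gives
$$\left|w_L(Y,v)-\frac1{2L}\int_{-L}^Lw_T(\mu)\,d\mu\right|\le\frac{C'}{L}\sup w_{|T|},$$
which proves the second. ∎

### A.2 A Fourier multiplier

Let $O$ be an independent, uniformly random orthogonal map of $H$. Define a finite measure on $H$ by
$$\Lambda_{Y,v}(E)=\mathbb E\big[e^{-\gamma\bar\varepsilon}\,\mathbf 1\{O\varepsilon^\perp\in E\}\big].$$
Because $F_L$ is radial, $w_L(Y,v)=\int F_L\,d\Lambda_{Y,v}$.

Let $\phi$ be the moment generating function of $Y$, and put $\chi(z)=\phi(z)e^{-\sigma^2z^2/2}$. For $s\in\mathbb C$, define
$$A_Y(s)=\mathbb E_U\prod_k\chi(z_k/\sqrt B)^B,\qquad z_k=-\frac\gamma K+\Big(2s-\frac{\gamma^2}K\Big)^{1/2}U_k .$$
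The law of $U$ is symmetric, so the choice of square root does not matter and $A_Y$ is entire. We have $\sum_kz_k^2=2s$. Also $A_0\equiv1$, and $A_Y(0)=W_Y$ by (1).

For $\xi\in H$, the Fourier transform of $\Lambda_{Y,v}$ is $\mathbb E\exp\{(-\gamma\mathbf 1/K+i|\xi|U)\cdot\varepsilon\}$. Therefore
$$\int e^{i\xi\cdot x}\,d\Lambda_{Y,v}(x)=e^{vs}A_Y(s),\qquad s=\tfrac12\big(\gamma^2/K-|\xi|^2\big). \tag{4}$$

**Lemma A.2.** *The function $e^{\sigma^2s}A_Y(s)$ has exponential type zero. For real $\omega$,*
$$|A_Y(i\omega)-1|\le C\{\delta+\Phi(\omega)\}\,e^{C_1\Phi(\omega)},\qquad \Phi(\omega)=\min\{|\omega|^{3/2}B^{-1/2},\,|\omega|^{1/2}B^{1/2}\}.$$

*Proof.* Put $r=\beta/B+(|s|/B)^{1/2}$, so that $|z_k|/\sqrt B\le2r$. From $|\phi(z)|\le e^{|z|}$ we get
$$|e^{\sigma^2s}A_Y(s)|\le e^{2KBr}. \tag{5}$$
The exponent grows like $|s|^{1/2}$, which proves the first claim.

Now let $s=i\omega$. On $|z|\le1/2$ the function $\log\chi$ is bounded and vanishes to order $j$ at zero. Thus $|\log\chi(z)|\le C|z|^j$ there. Use this when $r\le1/4$, and use (5) when $r>1/4$. In both cases
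$$|A_Y(i\omega)-1|\le\exp\{CB\min(r^j,r)\}-1 .$$
Bounding $r$ by twice the larger of its two terms gives $B\min(r^j,r)\le C\{\delta+\Phi(\omega)\}$. The claim follows from $e^u-1\le ue^u$ and $\delta\le1$. ∎

### A.3 Matching mixtures

**Lemma A.3.** *There are a constant $V_0=V_0(K,j)$ and a probability density $\rho$ on $[2,V_0]$, not depending on $Y$, with the following property. For each $Y\in\mathcal Y$ there is an integrable function $\rho_Y$ on $[1,V_0]$ such that*
$$\int\rho(v)\,\Lambda_{Y,v}\,dv=\int\rho_Y(v)\,\Lambda_{0,v}\,dv,\qquad \int\rho_Y=W_Y,\qquad \|\rho_Y-\rho\|_1\le C(\delta+B^{-1/2}).$$

*Proof.* We use the infinite convolution of Ingham (1934). For $k\ge0$ put
$$n_k=\lceil C_1\Phi(2^{k+1})\rceil+3(k+1).$$
For each $k$ take $n_k$ independent uniform variables on $[-3\cdot2^{-k},\,3\cdot2^{-k}]$. Observe that
$$\sum_k2^{-k}\Phi(2^k)=\sum_k\min\{(2^k/B)^{1/2},\,(B/2^k)^{1/2}\}<7 .$$
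The sum of all these variables is therefore bounded by a constant $D=D(K,j)$ that does not depend on $B$. Let $\rho$ be the density of this sum shifted by $D+2$, and put $V_0=2D+2$.

Write $\hat\rho(s)=\int e^{sv}\rho(v)\,dv$. If $2^k\le|\omega|<2^{k+1}$, each uniform variable at level $k$ has characteristic function of modulus at most $1/3$. Hence
$$|\hat\rho(i\omega)|\le|\omega|^{-3}e^{-C_1\Phi(\omega)},\qquad |\omega|\ge1 .$$
Combining this with Lemma A.2 and $\Phi(\omega)\le|\omega|^{3/2}B^{-1/2}$ gives
$$\int_{\mathbb R}|\hat\rho(i\omega)|^2\,|A_Y(i\omega)-1|^2\,d\omega\le C(\delta+B^{-1/2})^2. \tag{6}$$

The entire function $e^{-(D+2)s}\hat\rho(s)\,e^{\sigma^2s}A_Y(s)$ has exponential type at most $D$. It is square integrable on the imaginary axis. By the Paley–Wiener theorem it is the two-sided Laplace transform of an $L^2$ function supported in $[-D,D]$. Thus $\hat\rho A_Y=\hat\rho_Y$ for some $\rho_Y$ supported in $[2-\sigma^2,V_0-\sigma^2]\subset[1,V_0]$.

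Evaluating at $s=0$ gives $\int\rho_Y=W_Y$. Plancherel's identity, (6) and the Cauchy–Schwarz inequality give the $L^1$ bound. By (4), both mixtures have Fourier transform $\hat\rho(s)A_Y(s)$, so they coincide. ∎

### A.4 Comparison of risks

Every law in the two mixtures has $t\in[1,V_0]$, so Lemma A.1 applies. Integrating $F_L$ against both sides gives
$$W_Y=\int\rho(v)\,w_L(Y,v)\,dv-\int\rho_Y(v)\{w_L(0,v)-1\}\,dv .$$
Subtract the same identity for $Y'$ and let $L\to\infty$. This yields
$$|W_Y-W_{Y'}|\le(e^\Omega-1)(1+\|\rho_Y-\rho_{Y'}\|_1)\le(e^\Omega-1)\{1+C(\delta+B^{-1/2})\}. \tag{7}$$

If $\Omega\ge\Omega(\widehat Z)$, then $\mathcal R(T)\ge\mathcal R(\widehat Z)$. Otherwise $\Omega\le C\delta$, because $W_Y=1+O(\delta)$ by Lemma 2. In that case (7) gives
$$\Omega(\widehat Z)\le\{1+C(\delta+B^{-1/2})\}\,\Omega .$$
Since $\tanh(\lambda u)\le\lambda\tanh u$ for $\lambda\ge1$ and $u\ge0$, Lemma 1 gives (2). ∎

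## Appendix B: Proof of Theorem 1

For $K=2$ and $K=4$ the $G_j$ are Chebyshev polynomials, and
$$a_j(2)=2^{j/2}\cos\frac{j\pi}4,\qquad a_j(4)=\frac{2^j\sin\{(j+1)\pi/3\}}{(j+1)\sin(\pi/3)}.$$
These give the stated zeros. Put $m=K-1$ and $h=m/2$. It remains to show that $a_j\ne0$ for $j\ge3$ and $m\notin\{1,3\}$. We write $\nu$ for the $p$-adic valuation and $(b)_r$ for the rising factorial.

### B.1 A $p$-adic series

Let $\alpha=-j/2$ and $\alpha'=(j+m-1)/2$. Gauss's quadratic transformation gives the power series identity
$$G_j(\sqrt{1-y})={}_2F_1(\alpha,\alpha';h;y).$$
Let $p$ be an odd prime dividing $m$, or let $p=2$ with $8\mid m$. The binomial series for $\sqrt{1-y}$ then converges $p$-adically at $y=m/K$. Its sum $x$ satisfies $x^2=1/K$. Since $G_j$ is a polynomial, the identity can be evaluated at this point, and its left side is $x^ja_j$.

The first two terms on the right sum to $2(\alpha+1)(\alpha'+1)/K$, which is nonzero for $j\ge3$. Hence
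$$x^ja_j=\frac{2(\alpha+1)(\alpha'+1)}K\Big(1+\sum_{r\ge2}t_r\Big),$$
where
$$t_r=\frac{\alpha\alpha'\,(\alpha+2)_{r-2}(\alpha'+2)_{r-2}}{r!\,(h+1)_{r-1}}\Big(\frac mK\Big)^{r-1}.$$
If $\nu(t_r)>0$ for every $r\ge2$, then $a_j\ne0$.

We use the following bounds, valid for $b\in\mathbb Z_p$ and $n\ge1$:
$$\nu(n!)\le\nu\{(b)_n\}\le\nu\{(n-1)!\}+\max_{0\le i<n}\nu(b+i). \tag{8}$$
The first is the integrality of binomial coefficients. For the second, if the maximum occurs at $i_0$, then $\nu(b+i)\le\nu(i-i_0)$ for every $i\ne i_0$.

**Odd $p$.** Let $q$ be the largest power of $p$ dividing $m$. By (8),
$$\nu(t_r)\ge(r-1)\nu(q)-\nu\{r(r-1)\}-\max_{1\le i<r}\nu(m+2i). \tag{9}$$
For $r=2$ the right side equals $\nu(q)$. For $3\le r\le q$ it is at least $2\nu(q)-\nu(q)-\{\nu(q)-1\}=1$. For $r>q$ it is positive provided that
$$q^{r-1}>r(m+2r-2). \tag{10}$$

**The prime $2$.** Let $d\ge4$ be the largest power of $2$ dividing $h$. One of $\alpha,\alpha'$ is an integer, and the other has valuation $-1$. Therefore
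$$\nu(t_r)\ge(r-1)\nu(d)-\nu\{r(r-1)\}-\nu\{(h+1)_{r-1}\}.$$
For $r\le d$ the last valuation equals $\nu\{(r-1)!\}\le r-2$. So $\nu(t_r)\ge r-\log_2r>0$. For $r>d$, (8) bounds the last valuation by $r-3+\log_2(h+r-1)$. Then $\nu(t_r)>0$ provided that
$$4(d/2)^{r-1}>r(h+r-1). \tag{11}$$

If (10) or (11) holds at some $r\ge4$, it holds for all larger $r$, because each step multiplies the right side by less than $2$.

### B.2 Choice of the prime

Let $q$ now be the largest odd prime power dividing $m$, with $q=1$ if there is none. Let $2d$ be the largest power of $2$ dividing $m$. The odd part of $m$ is at most $q!!$.

*Case 1: $q\ge5$ and $d<q$.* Here $m<2q\cdot q!!$. Inequality (10) at $r=q+1$ follows from $q^q>2q(q+1)(q!!+1)$. For $q=5$ this reads $3125>960$. Replacing $q$ by $q+2$ multiplies the left side by more than $(q+2)^2$ and the right side by at most $2(q+2)$.

*Case 2: $d\ge8$ and $q<d$.* Here $h\le d\,(d-1)!!\le d(d/2)^{d/2}$. Inequality (11) at $r=d+1$ follows from $2(d/2)^{d/2}>d(d+1)$, which holds for $d\ge8$.

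In all other cases $m$ divides $24$. For $m=8$, inequality (11) at $r=5$ reads $64>40$.

For $m\in\{6,12,24\}$ take $p=3$. Inequality (10) holds at $r=6$. By (9),
$$\nu(t_5)\ge4-\nu(m+6)>0,\qquad \nu(t_4)\ge2-\nu(m+6).$$
This settles $m=6$ and $m=24$. For $m=12$,
$$t_4=\frac{\alpha(\alpha+2)(\alpha+3)\,\alpha'(\alpha'+2)(\alpha'+3)}{7\cdot13^3}.$$
Modulo $3$ this is $1$ if $\alpha\equiv\alpha'\equiv2$, and $0$ otherwise. So $1+\sum_r t_r$ is again a unit. Only $m=2$ and $m=4$ remain.

### B.3 Three blocks

Here $a_j=\sum_r\binom j{2r}\binom{2r}r(-1/2)^r$. Take $p=2$, and write $j=2k+\epsilon$ with $\epsilon\in\{0,1\}$. Dividing by the term $r=k$ turns the sum into $\sum_{i=0}^ks_i$, where
$$s_i=(-1)^i\binom ki\frac{k(k-1)\cdots(k-i+1)}{(2i-1+2\epsilon)!!}.$$
If $k$ is even, then $s_0=1$ and every other term has positive valuation.

If $k$ is odd, group the terms in pairs:
$$b_l=s_{2l}+s_{2l+1}=s_{2l}\Big\{1-\frac{(k-2l)^2}{(2l+1)(4l+1+2\epsilon)}\Big\}.$$
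The factor in braces has positive valuation. For $\epsilon=1$ we have $\nu(b_0)=1$ and $\nu(b_l)\ge2$ for $l\ge1$. For $\epsilon=0$ we have $k\ge3$, and
$$\nu(b_0)=\nu(k^2-1),\qquad \nu(b_1)=2\nu(k-1),\qquad \nu(b_l)>\nu\{(k-1)(k-3)\}\quad(l\ge2).$$
The smallest valuation is attained only by $b_0$ if $k\equiv1\pmod4$, and only by $b_1$ if $k\equiv3\pmod4$. In every case the sum is nonzero.

### B.4 Five blocks

Let $f(z)=1-2z+5z^2$ and $f^{-1/2}=\sum_nu_nz^n$. Since $f=(1-z)^2+4z^2$, the binomial series shows that every $u_n$ is an odd integer. They satisfy $nu_n=(2n-1)u_{n-1}-5(n-1)u_{n-2}$, and
$$u_0,\dots,u_8=1,\,1,\,-1,\,-5,\,-5,\,11,\,41,\,29,\,-125 .$$
The Gegenbauer generating function gives $f^{-3/2}=\sum_j\binom{j+2}2a_jz^j$. Also $\{(1-z)f^{-1/2}\}'=-4zf^{-3/2}$. Thus $a_{n-2}=0$ if and only if $u_n=u_{n-1}$. The list excludes this for $5\le n\le8$.

Suppose that $u_n=u_{n-1}=u$ with $n\ge9$, and put $R=\sum_{i<n}u_iz^i$. Differentiating and using the recurrence shows that
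$$1-f(z)^{1/2}R(z)=nu\int_0^zs^{n-1}(1-5s)f(s)^{-1/2}\,ds. \tag{12}$$
Evaluate this at a root $z_0$ of $f$ and integrate by parts. The result is $1=n(n-1)u\int_0^{z_0}s^{n-2}f(s)^{1/2}ds$. We have $|z_0|=5^{-1/2}$ and $|f|\le1$ on the segment $[0,z_0]$. Hence
$$|u|\ge5^{(n-1)/2}/n. \tag{13}$$

Next divide (12) by $f^{1/2}$ and compare coefficients of $z^N$, for $N\ge n$. If $p\nmid u_N$, this gives
$$\nu(nu)\le\max_{n\le i\le N}\nu(i). \tag{14}$$
For odd $p$ we have $f(z)^{-1/2}\equiv f(z)^{(p-1)/2}f(z^p)^{-1/2}\pmod p$. So $u_{lp+r}\equiv u_lu_r$ for $0\le r<p$, and $u_{p-1}\equiv5^{(p-1)/2}$. We now bound each prime factor of $u$.

- Neither $2$ nor $3$ divides any $u_N$.
- For $p=5$, apply (14) with $N$ the least power of $5$ that is at least $n$. The $5$-part of $u$ is less than $5n$.
- For $p\ge7$, apply (14) with $N+1$ the least power of $p$ exceeding $n$. The $p$-part of $u$ is at most $n$.
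- If $p\ge7$ and $p>n/5$, apply (14) with $N=lp+p-1$, where $l=\lfloor n/p\rfloor\le4$. This gives $p\nmid u$.

For $n<35$ it follows that $|u|<5n$, which contradicts (13).

For $n\ge35$, note that $\lfloor\log_pn\rfloor\le2\lfloor\log_p(n/5)\rfloor$ when $7\le p\le n/5$. Hanson (1972) proved that $\operatorname{lcm}(1,\dots,N)<3^N$. Therefore $|u|<5n\cdot3^{2n/5}$, which again contradicts (13). ∎

## Appendix C: Proof of Theorem 2(c)

Suppose $X$ is not Gaussian, and let $j\ge3$ be the first order above two with $\kappa_j\ne0$. Put
$$\Gamma(z)=\sum_k\log\phi(zc_k)=\kappa_jQ_jz^j/j!+O(z^{j+1}).$$
By hypothesis, $\mathbb Ee^{B\Gamma(z)}=1$ near zero for two values of $B$. So $\mathbb E\Gamma+\frac B2\mathbb E\Gamma^2=O(z^{3j})$ for both values. It follows that $\mathbb EQ_j=0$ and $\mathbb EQ_j^2=0$. By Theorem 1, $j\equiv2\pmod3$ and $j\ge5$.

Put $\zeta_k=2c_k$. Laplace's integral and the generating function of the Chebyshev polynomials give, for small $y\in\mathbb R^4$,
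$$\sum_{N\ge0}(N+1)\,\mathbb E(\zeta\cdot y)^N=\frac1{1-\sum_k(y_k-y_k^2)}=\int_0^\infty e^{-s}\prod_ke^{s(y_k-y_k^2)}\,ds .$$
The coefficient of $y_1^{2j}$ is $-1$, because $2j\equiv4\pmod6$. The coefficient of $y_1^jy_2^j$ is
$$D_j=\int_0^\infty e^{-s}p_j(s)^2\,ds,\qquad p_j(s)=\frac{(2s)^{j/2}}{j!}\,\mathrm{He}_j\big(\sqrt{s/2}\big),$$
where $\mathrm{He}_j$ is the monic Hermite polynomial. Consequently
$$(2j+1)\,4^j\,\mathbb EQ_j^2=-4+12D_j\Big/\binom{2j}j ,$$
and $\mathbb EQ_j^2=0$ requires $3D_j=\binom{2j}j$.

For $j=5$ we have $p_5=s^5/120-s^4/6+s^3/2$ and $D_5=40$, whereas $\binom{10}5=252$.

For $j\ge8$ we use the inequality $\mathrm{He}_j(x)^2\le j!\,e^{x^2/2}$ for real $x$ (Indritz, 1961). It gives $3D_j\le4(8/3)^j$. At $j=8$ this is less than $10300$, while $\binom{16}8=12870$. Each further step multiplies the binomial coefficient by at least $3$. Thus $\mathbb EQ_j^2\ne0$ in every case, a contradiction. ∎
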